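# On Identifying a Massive Number of Quantum States: Two Users per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $A$ users sends one $d$-dimensional quantum system in a known state, and the systems arrive in an unknown order. The receiver must decide who sent which. Classical signals allow only $(1+o(1))d$ users to be identified with vanishing per-user error. It is shown that unentangled quantum signals raise this number to $(2+o(1))d$, and that no unentangled signals do better. The probability of identifying all users is also studied. Dimension-free upper and lower bounds are derived for arbitrary states. For pure states with small overlaps, the success probability is $\det(I-B)^{1/4}+o(1)$ below a sharp threshold and $o(1)$ above it, where $B$ is the matrix of Bhattacharyya coefficients.

## I. Introduction

In the identification problem, $A$ known sources each produce one observation, the observations lose their labels, and the labels have to be restored. Error exponents for a fixed number of sources were studied in [1], [2]. Shahi, Tuninetti and Devroye [3] let $A$ grow with the blocklength, in order to identify many users without pilots. They bounded the error probability through the sum of the squared Bhattacharyya coefficients of all pairs of sources, using estimates that are exact to first order in the exponent. Related classical models are bee identification [4] and planted matching [5], where a Bhattacharyya coefficient gives the threshold for recovering almost all labels.

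Two questions lie behind [3]. How many users can be told apart? How much does the receiver gain from knowing that each user occurs exactly once? With a classical alphabet of $d$ letters, about $d$ users can be told apart, and joint decoding does not increase this number.

For quantum systems of dimension $d$, von Korff and Kempe [6] showed that the threshold for recovering the whole permutation is $A=e\,d$. An entangled ancilla raises it further [7]. These schemes use a state that is entangled across the users, which independent users cannot prepare. A single system reveals its sender with probability at most $d/A$ [8], so one might expect the classical limit to return without entanglement. To our knowledge this case was open. For general ensembles, Cheng and Liu [9] gave dimension-free pairwise upper bounds on the error, and characterized the binary error up to constants by a trace harmonic mean. Unambiguous discrimination of sequences without repetition is studied in [10].

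**Contributions.** We determine the limit for independent quantum users.

1. The largest number of users with vanishing per-user error is $(2+o(1))d$. Two mutually unbiased bases attain it, although each system alone then reveals its sender only about half of the time. The converse covers all separable signals and all measurements, and is the main part of the paper.
2. The sum used in [3] determines the error exponent for arbitrary quantum states. For pure states it determines the error probability up to universal constants.
3. For pure states with small overlaps we find the exact limiting success probability. Cycles of every length contribute to it.
4. We show that any random sparse subset of a nearly orthogonal system of vectors is well conditioned, up to few eigenvalues, outside a small set with a short description. This may be useful elsewhere.

## II. Notation

We write $[A]=\{1,\dots,A\}$, and $S_A$ for the symmetric group. A *cycle* is a cyclic permutation that moves at least two points. Logarithms are natural. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Quantum entropy, mutual information and relative entropy are $H$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$, and $H_b$ is the binary entropy. For $T\subset[A]$, $\Pi_T$ is the diagonal projection of $\mathbb C^A$ onto the coordinates in $T$.

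For states $\rho_1,\dots,\rho_A$, put $B_{ij}=\operatorname{tr}\sqrt{\rho_i}\sqrt{\rho_j}$ for $i\ne j$, and $B_{ii}=0$. The *gain* of a permutation is $B(\pi)=\prod_{i\in\operatorname{supp}\pi}B_{i\pi(i)}$. Define

$$\Lambda=\sum_{i<j}B_{ij}^2,\qquad v=\sum_{r\ge2}\frac{\operatorname{tr}B^r}{r}\in[0,\infty].$$

Then $e^{-v}=\det(I-B)$ if $\|B\|<1$, and $e^{-v}=0$ otherwise. Splitting permutations into cycles $c$ gives

$$\sum_\pi B(\pi)\le\exp\sum_cB(c)\le e^v.\tag{1}$$

For pure states $\psi_i$, the Gram matrix is $G_{ij}=\langle\psi_j,\psi_i\rangle$, and $B_{ij}=|G_{ij}|^2$ for $i\neq j$.

## III. Problem formulation

Let $\rho_1,\dots,\rho_A$ be known states on $\mathbb C^d$, and let $\Sigma$ be uniform on $S_A$. The receiver gets the product state $\rho_\Sigma$ in which system $\Sigma_i$ is in state $\rho_i$. A decoder is a joint measurement with outcome $\hat\Sigma\in S_A$. Optimizing over decoders, define

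$$P_c=\max\mathbb P[\hat\Sigma=\Sigma],\qquad P_e=1-P_c,\qquad P_u=\min\frac1A\sum_i\mathbb P[\hat\Sigma_i\ne\Sigma_i].$$

**Theorem 1.** *Let $d\to\infty$ and $A/d\to\alpha\in(0,\infty)$.*

*(a) If $\alpha\le2$, the states can be chosen so that $P_u\to0$. If $\alpha>2$, then $\liminf P_u>0$ for every choice of states.*

*(b) If $\alpha<2$, the states can be chosen so that $\liminf P_c\ge1-\alpha^2/4$. If $\alpha\ge1$, every choice satisfies*
$$\limsup P_c\le\big[(2-\alpha)_+\,e^{\alpha-1}\big]^{1/4}.$$

Thus $P_c$ can stay bounded away from zero exactly when $\alpha<2$. Classical sources, by contrast, are mixtures of point masses, and so satisfy $P_u\ge1-d/A$ and $P_c\le2^{-(A-d)}$.

The next two results concern a given family of states.

**Theorem 2.** *There is a universal constant $\kappa>0$ such that every family with $\Lambda>0$ satisfies*
$$\frac{\kappa}{\ell^2}\cdot\frac{\Lambda}{1+\Lambda}\le P_e\le8\Lambda,\qquad \ell=\log\frac{8A}{\sqrt\Lambda}.$$
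*For pure states the same holds with $\ell=1$.*

With $n$ copies of each state, $\Lambda=\sum_{i<j}B_{ij}^{2n}$. For commuting states this is the sum in [3]. For pure states, $P_e\to0$ if and only if $\Lambda\to0$.

**Theorem 3.** *For any sequence of families of pure states with $\nu:=\max_i\sum_jB_{ij}^2\to0$,*
$$P_c=e^{-v/4}+o(1).$$

### A. Preliminaries

**(F1) Subfamilies.** A receiver holding the systems of a subfamily $T$ can prepare the others, insert them at random positions, and run a decoder for the full family. Hence $P_c(T)$ is at least the probability that this decoder is right on all of $T$, and $|T|P_u(T)\le AP_u$.

For disjoint subfamilies, $P_c\le\prod_kP_c(T_k)$. Indeed, we may reveal which systems belong to which subfamily, and optimal guessing probabilities of independent ensembles multiply, by semidefinite duality.

**(F2) Pure states.** A separable state of the $A$ systems is a mixture of pure product states, and revealing the component can only help. It therefore suffices to prove the converses in Theorem 1 for pure product states. They then hold for all separable signals.

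**(F3) The pretty good measurement (PGM).** For an ensemble $\{p_z,\varrho_z\}$ on a system $Q$ with average $\bar\varrho$, the PGM has elements $\bar\varrho^{-1/2}p_z\varrho_z\bar\varrho^{-1/2}$. Applying a function $f$ to its outcome gives the PGM for $f(Z)$. It succeeds with probability at least $e^{-H(Z|Q)}$, because the sandwiched Rényi divergence of order 2 dominates the relative entropy [11].

**(F4) The group algebra.** For pure states, the Gram matrix of the $A!$ shuffled vectors is the regular representation of
$$\Gamma=\sum_\pi g(\pi)\,\pi,\qquad g(\pi)=\prod_iG_{i\pi(i)},\qquad|g(\pi)|^2=B(\pi).$$
Let $\tau$ be the normalized trace, which reads off the coefficient of the identity, and put $\|X\|_q^q=\tau|X|^q$. If $\sqrt\Gamma=\sum a_\pi\pi$, the PGM gives $\hat\Sigma^{-1}\Sigma=\pi$ with probability $|a_\pi|^2$. The PGM is optimal for an equiprobable orbit of a pure state under a finite group [12]. Hence $P_c=\tau(\sqrt\Gamma)^2$.

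### B. Upper bounds on the probability of error

Let $Q$ denote the received systems. The inequality $D(\varrho\|\varsigma)\ge-2\log\operatorname{tr}\sqrt\varrho\sqrt\varsigma$ and Cauchy–Schwarz give
$$e^{H(\Sigma|Q)}\le\Big\|(A!)^{-1/2}\sum_\sigma\sqrt{\rho_\sigma}\Big\|_{HS}^2=\sum_\pi B(\pi).$$
By (F3) and (1),
$$P_c\ge\Big(\sum_\pi B(\pi)\Big)^{-1}\ge e^{-v}.\tag{2}$$
Since $\operatorname{tr}B^r\le(2\Lambda)^{r/2}$, we have $v\le2\Lambda$ when $\Lambda\le1/8$. This proves $P_e\le8\Lambda$.

For the per-user error of pure states, let $\Gamma_i=\sum_{\pi(i)=i}g(\pi)\pi\ge0$. Its square root involves only permutations that fix $i$. By (F4) and the Powers–Størmer inequality [13], the PGM satisfies
$$\mathbb P[\hat\Sigma_i\ne\Sigma_i]\le\|\sqrt\Gamma-\sqrt{\Gamma_i}\|_2^2\le\|\Gamma-\Gamma_i\|_1\le\|\Gamma-\Gamma_i\|_2=\Big(\sum_{\pi(i)\ne i}B(\pi)\Big)^{1/2}.\tag{3}$$

Now take $a<d$ vectors from the standard basis and $a$ from the Fourier basis. A permutation with nonzero gain sends $k$ labels of each basis to the other basis, for some $k$. There are $\binom ak^2k!^2\le a^{2k}$ such permutations. Each has gain $d^{-2k}$, and a fraction $k/a$ of them move a given label. So (2) and (3) give
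$$P_c\ge1-\frac{a^2}{d^2},\qquad P_u\le\Big(\frac1a\sum_{k\ge1}k\,(a/d)^{2k}\Big)^{1/2}\le\frac{\sqrt d}{d-a}.$$

The choice $a=\lceil A/2\rceil$ proves achievability in Theorem 1(b). For part (a), use the construction in $\mathbb C^{d-1}$ with $a=\lfloor d-d^{2/3}\rfloor$. If $A\le2a$, take a subfamily. Otherwise give the last basis vector of $\mathbb C^d$ to all of the $o(d)$ remaining users.

### C. Lower bound on the probability of error

We prove the lower bound in Theorem 2. The argument is an operator version of the second moment bound [14] used in [3], built on the harmonic mean that appears in [9].

Let $\mu(dt)=\operatorname{sech}(\pi t)\,dt$. This probability measure has characteristic function $\operatorname{sech}(x/2)$. Put
$$m_{ij}(t)=\operatorname{tr}\rho_i^{1/2-\mathrm it}\rho_j^{1/2+\mathrm it},\qquad\Theta_{ij}=\int|m_{ij}|^2d\mu,\qquad\Theta=\sum_{i<j}\Theta_{ij}.$$
Expanding in eigenbases shows that $|m_{ij}|\le B_{ij}$ for $i\neq j$, so $\Theta\le\Lambda$. We claim that
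$$\Theta^2\le O(\Lambda+\Lambda^2)\,P_e.\tag{4}$$

By continuity we may assume that the states have full rank. Let $\rho=\rho_{\rm id}$. Take an optimal measurement that is covariant under $S_A$, and let $M$ be its element for the identity. Then
$$P_e=\operatorname{tr}\rho(I-M)=\sum_{\sigma\ne{\rm id}}\operatorname{tr}\rho_\sigma M.$$
For a transposition $\sigma=(i\,j)$, define
$$X_\sigma=\int\rho_\sigma^{1/2+\mathrm it}\rho^{-\mathrm it}d\mu,\qquad Y_\sigma=\int\rho_\sigma^{\mathrm it}\rho^{1/2-\mathrm it}d\mu.$$
Then $X_\sigma\sqrt\rho=\sqrt{\rho_\sigma}\,Y_\sigma$, and this operator has trace $\Theta_{ij}$.

Consider eigenvectors of $\rho$ and $\rho_\sigma$ with eigenvalues $a,b$ and squared overlap $w$. They contribute $2wab/(a+b)$ to $\Theta_{ij}$, and $4wab^2/(a+b)^2$ to $\|X_\sigma\|_{HS}^2$. Hence $\|X_\sigma\|_{HS}^2\le2\Theta_{ij}$, and the same holds for $Y_\sigma$. Summing over transpositions, with $X=\sum X_\sigma$, Cauchy–Schwarz gives
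$$\Theta=\sum_\sigma\operatorname{tr}(M\sqrt{\rho_\sigma}\,Y_\sigma)+\operatorname{tr}\big(X\sqrt\rho\,(I-M)\big)\le\sqrt{P_e}\,\big(\sqrt{2\Theta}+\|X\|_{HS}\big).$$

The operator $X_{(ij)}$ has the unit vector $\sqrt{\rho_k}$ as its tensor factor at every site $k\ne i,j$. Decompose $X$ orthogonally according to the set of sites at which it is orthogonal to $\sqrt{\rho_k}$. The empty set contributes $\Theta^2$ to $\|X\|_{HS}^2$, and the sets of size two contribute at most $2\Theta$. By Jensen's inequality, the set $\{i\}$ contributes at most
$$\int\Big\|\sum_{j\ne i}m_{ji}(t)\,\rho_j^{1/2+\mathrm it}\Big\|_{HS}^2d\mu\le\big(B(I+B)B\big)_{ii}.$$
These terms sum to at most $2\Lambda+(2\Lambda)^{3/2}$, which proves (4).

For pure states $m_{ij}\equiv B_{ij}$, so $\Theta=\Lambda$ and we are done. In general, $m_{ij}$ is the Fourier transform of a positive measure of mass $B_{ij}$ under which $e^{x/2}$ and $e^{-x/2}$ have integral at most 1. With $R=2\log(8/B_{ij})$, the mass outside $[-R,R]$ is at most $B_{ij}/4$. Thus $|m_{ij}(t)|\ge B_{ij}/7$ for $|t|\le1/R$, and $\Theta_{ij}=\Omega(B_{ij}^2/R)$. The pairs with $B_{ij}\ge\sqrt\Lambda/A$ carry at least half of $\Lambda$ and have $R\le2\ell$. So $\Theta=\Omega(\Lambda/\ell)$, and Theorem 2 follows. ∎

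### D. The exact probability of error

We prove Theorem 3 by showing that the spectrum of $\Gamma$ is asymptotically lognormal. The method follows cycle expansions in spin glasses [15] and Hermite recursions for class sums of the symmetric group [16]. By passing to subsequences, we may assume that $v$ and each $\operatorname{tr}B^r$ converge in $[0,\infty]$.

**Case 1: $v$ is bounded.** Then $\operatorname{tr}B^2\le2v$ and $\|B\|\le\beta$ for a constant $\beta<1$. For $r\geq2$ we have $(B^r)_{ii}\le\beta^{r-2}\nu$. This has two consequences:

- The cycles through any one point have total gain $O(\nu)$.
- Closed walks of a fixed length $r$ that repeat a vertex have total weight $O(\nu)$. Hence the cycles of length $r$ have total gain $\operatorname{tr}B^r/r+o(1)$.

Also $\sum_{r>R}\operatorname{tr}B^r/r=O(\beta^R)$.

Fix $R$, and let $u$ be the limiting total gain of the cycles of length at most $R$. Let $W_k$ be the sum of $g(\pi)\pi$ over products $\pi$ of exactly $k$ disjoint such cycles. Put $Z=W_1$ and $W_{-1}=0$. The $W_k$ are Hermitian and mutually orthogonal, $W_0=1$, and $\|W_k\|_2^2\le v^k/k!$. We claim that
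$$\|ZW_k-(k+1)W_{k+1}-uW_{k-1}\|_2\to0.\tag{5}$$

Expand $ZW_k$ as a sum over pairs $(c,\pi)$. Pairs with disjoint supports give $(k+1)W_{k+1}$. Pairs in which $c^{-1}$ is a cycle of $\pi$ give $uW_{k-1}+o(1)$, since the cycles meeting the rest of $\pi$ have total gain $O(\nu)$.

In each remaining pair, some common point of the two supports is moved by $\sigma=c\pi$. Otherwise $\pi=c^{-1}$ on the intersection of the supports. That intersection would then be invariant under $c^{-1}$, and $c^{-1}$ would be a cycle of $\pi$. Therefore the sets
$$T=\operatorname{supp}c\cap\operatorname{supp}\sigma,\qquad T'=\operatorname{supp}\pi\cap\operatorname{supp}\sigma$$
intersect, and their union is $\operatorname{supp}\sigma$.

Let $b(T)$ be the total gain of the cycles $c$ whose support contains $T$, and define $b'(T')$ likewise for $\pi$. For fixed $\sigma$, each of $c,\pi$ determines the other. By Cauchy–Schwarz, the terms with given $(\sigma,T,T')$ sum to at most $\sqrt{b(T)b'(T')}$ in modulus. Each $\sigma$ allows boundedly many $(T,T')$, and conversely. So the remaining terms have squared norm at most a constant times
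$$\sum_{T\cap T'\ne\emptyset}b(T)b'(T')=O\Big(\sum_{\operatorname{supp}c\,\cap\,\operatorname{supp}\pi\ne\emptyset}B(c)B(\pi)\Big)=O(\nu).$$
This proves (5).

Put $\Phi_K(t)=e^{-t^2u/2}\sum_{k\le K}(\mathrm it)^kW_k$. By (5), for $t$ in a bounded interval,
$$\|\Phi_K'-\mathrm iZ\Phi_K\|_2\le\epsilon_K+o(1),$$
where $\epsilon_K\to0$ as $K\to\infty$. Since $e^{\mathrm itZ}$ is unitary and $\Phi_K(0)=1$, it follows that $\|e^{\mathrm itZ}-\Phi_K(t)\|_2\le|t|\epsilon_K+o(1)$. Taking traces gives $\tau(e^{\mathrm itZ})\to e^{-t^2u/2}$. So the spectral distribution of $Z$ tends to $N(0,u)$.

Define polynomials $h_k$ by $\sum_kh_k(x)z^k=e^{zx-z^2u/2}$. They obey the recursion in (5) exactly. Call an element *negligible* if the distribution of its singular values tends to $\delta_0$. Negligible elements are closed under sums and under multiplication by $Z$, because $\|Z\|_2$ is bounded. By induction, $W_k-h_k(Z)$ is negligible.

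Negligible Hermitian perturbations do not change a limiting spectral distribution, and $\sum_{k>K}\|W_k\|_2^2$ is uniformly small for large $K$. Hence $\sum_kW_k$ converges in distribution to $e^{\xi-u/2}$ with $\xi\sim N(0,u)$.

By (1), $\|\Gamma-\sum_kW_k\|_2^2=O(\beta^R)$. Letting $R\to\infty$ gives the same limit for $\Gamma$, with $\lim v$ in place of $u$. Since $\tau(\Gamma)=1$, the square root is uniformly integrable. Thus $\tau(\sqrt\Gamma)=e^{-v/8}+o(1)$, and (F4) finishes this case.

**Case 2: $v\to\infty$.** Consider the states $\sqrt t\,\psi_i\oplus\sqrt{1-t}\,e_i$, with orthonormal $e_i$. Their Bhattacharyya matrix is $t^2B$. A single channel maps each of them to $\psi_i$, so their success probability is at least $P_c$. We can choose $t\le1$ so that their value of $v$ equals any given constant $v_0$. Case 1 then gives $\limsup P_c\le e^{-v_0/4}$ for every $v_0$. ∎

**Converse in Theorem 1(b).** Take pure states, and a subsequence along which $P_c$ is bounded away from zero. Remove a maximal collection of disjoint subfamilies of size $m=\lceil A^{3/4}\rceil$ that each have $\Lambda\ge1$. By (F1) and Theorem 2 there are only $O(1)$ of them. Averaging over the $m$-subsets of the remaining family shows that it has $\Lambda=O(\sqrt A)$. Remove also the $O(A^{3/4})$ labels with $\sum_jB_{ij}^2>A^{-1/4}$.

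We have removed $o(A)$ labels, $P_c$ has not decreased, and now $\nu\to0$. Since $G$ has rank at most $d$,
$$\mathbf 1^{\mathsf T}(I+B)\mathbf 1=\operatorname{tr}G^2\ge A^2/d.$$
So the top eigenvalue of $B$ is at least $\alpha-1-o(1)$. If $\|B\|<1$, then $e^{-v}=\prod_\lambda(1-\lambda)e^\lambda$ over the eigenvalues of $B$, and every factor is at most 1. Keeping only the top eigenvalue and applying Theorem 3 gives the bound. ∎

### E. Lower bound on the per-user error

It remains to prove the converse in Theorem 1(a). Suppose that pure states achieve $P_u\to0$ along a subsequence. We show that $\alpha\le2$.

The idea is to add unknown duplicates of some users to the received systems. A decoder cannot distinguish a duplicate from its original, so it misplaces a duplicated label at least half of the time. Its errors therefore form a sparse list that contains each duplicated label with probability at least $1/2$. We then show that no sparse list can do much better than $d/A$.

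**Lemma 1.** *After removing $o(A)$ labels, we still have $P_u\to0$, and also:*

*(R1) $\max_{i\ne j}|G_{ij}|\to0$;*

*(R2) $\operatorname{tr}NG=o(A)$ for any projections $N$ of rank $o(A)$.*

*Proof.* With probability at least $1/2$, an optimal decoder misplaces at most $2P_uA$ labels. There are only $e^{o(A)}$ such error sets. By (F1), some subfamily of size $A-o(A)$ has $P_c\ge e^{-o(A)}$.

If this subfamily contains $k$ disjoint pairs with $|G_{ij}|>\epsilon$, then (F1) and Theorem 2 give $P_c\le(1-\kappa\epsilon^4/2)^k$. Hence $k=o(A)$. Removing a maximal set of such pairs, with $\epsilon\to0$ slowly, gives (R1). By (F1), the remaining family has $P_u\to0$ and $P_c\ge e^{-o(A)}$.

Suppose (R2) fails. The matrices $G$ and $\sum_i\rho_i$ have the same nonzero eigenvalues. So along a subsequence there is a subspace of $\mathbb C^d$ of dimension $r=o(A)$ on which the states have total weight at least $2\gamma A$, for a constant $\gamma>0$.

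Let $E$ be the projection onto the event that at least $\gamma A$ systems lie in this subspace. Its rank is at most $2^Ad^A(r/d)^{\gamma A}$, which is eventually below $e^{-A}A!$. By Hoeffding's inequality, each shuffled vector has weight at most $e^{-2\gamma^2A}$ outside the range of $E$. Therefore
$$P_c\le2\,\frac{\operatorname{rank}E}{A!}+2e^{-2\gamma^2A}=e^{-\Omega(A)},$$
a contradiction. ∎

From now on we work with the reduced family. For $\theta>0$ let $p=\lceil\theta A\rceil$, and let $J_1,\dots,J_p$ be independent and uniform on $[A]$. A *list decoder* is a measurement on $\psi_{J_1}\otimes\dots\otimes\psi_{J_p}$ whose outcome is a set $L\subset[A]$.

**Lemma 2.** *For every $\delta>0$ there is $\theta>0$ such that, for large $A$, some list decoder has $\mathbb E|L|\le\delta A$ and $\mathbb P[J_a\in L]\ge1/2$ for all $a\in[p]$.*

*Proof.* We first build a decoder that tolerates extra systems, by a variant of the pinning argument of [17].

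Shuffle the $A$ systems together with $p$ extra systems in the state $\bar\rho=\frac1A\sum_i\rho_i$. Call the result $Q$, and let $\Sigma_i\in[A+p]$ be the position of user $i$. Let $f:[A+p]\to\{0,1\}$ be an independent uniformly random function, and put $Z_i=f(\Sigma_i)$. Once the positions of the extra systems are known, we can run the original decoder. By data processing and Fano's inequality,
$$H(Z_1,\dots,Z_A\,|\,Q,f)\le\log\binom{A+p}p+A\,H_b(P_u)=:\eta A.$$
For small $\theta$ and large $A$ we have $3\sqrt\eta\le\delta$.

Start with $U=\emptyset$. While some $i$ has $H(Z_i|Q,f,Z_U)>\sqrt\eta$, add it to $U$. Conditional entropies of classical variables are nonnegative, so the chain rule gives $|U|\le\sqrt\eta A$. Every $i$ in $V=[A]\setminus U$ then satisfies
$$H(Z_i\,|\,Q,f,\Sigma_U)\le\sqrt\eta.$$

Given $\Sigma_U$, the systems of $U$ are in known states and can be discarded. What remains is a uniform shuffle of the users in $V$ and the $p$ extra systems. Apply to it the PGM for $(\Sigma_i)_{i\in V}$, which does not depend on $f$. For each $f$, the bit $f(\hat\Sigma_i)$ is the outcome of the PGM for $Z_i$. By (F3) it is wrong with probability at most $\sqrt\eta$ on average over $f$. A random $f$ separates two distinct positions with probability $1/2$, so
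$$\mathbb P[\hat\Sigma_i\ne\Sigma_i]\le2\sqrt\eta\qquad(i\in V).$$

The list decoder prepares $\psi_i$ for $i\in V$ and shuffles these systems with its $p$ inputs. It runs the PGM above and outputs
$$L=U\cup\{i\in V:\hat\Sigma_i\ne\Sigma_i\}.$$
The inputs have average state $\bar\rho^{\otimes p}$, so $\mathbb E|L|\le3\sqrt\eta A\le\delta A$.

Now condition on $J_1,\dots,J_p$, and let $j=J_a$. If $j\in U$, then $j\in L$. If $j\in V$, let $\Sigma_*$ be the position of the $a$-th input. Exchanging $\Sigma_j$ and $\Sigma_*$ changes neither the law of the shuffle nor the measured state. So the disjoint events $\hat\Sigma_j=\Sigma_j$ and $\hat\Sigma_j=\Sigma_*$ are equally likely, and $j\in L$ with probability at least $1/2$. ∎

If the states in $L$ were orthonormal, a dimension count would give $\mathbb P[J_a\in L]\le d/A$. But $L$ has linear size and is chosen by the measurement, so (R1) does not imply that its Gram matrix is well conditioned. The next lemma, proved in the Appendix, overcomes this. In it and in the proof of Lemma 4, limits are taken along an arbitrary fixed free ultrafilter.

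**Lemma 3.** *Fix $K\ge1$ and $\delta\in(0,1)$. Let $G$ satisfy (R1), and let $X$ be a deterministic matrix with $0\le X\le KI$ and $X\le G$. Let $L\subset[A]$ be any random set with $\mathbb E|L|\le\delta A$. Then there is a set $C=C(L)$, taking only $e^{o(A)}$ values, such that:*

1. *$\mathbb E|C|\le(\sqrt\delta+o(1))A$;*
2. *the expected number of eigenvalues of $\Pi_{L\setminus C}X\Pi_{L\setminus C}$ above $1+3K\delta^{1/4}$ is $o(A)$.*

**Lemma 4.** *Assume (R1) and (R2), and fix $\theta>0$, $\delta\in(0,1)$ and $K\ge1$. Any list decoders with $\mathbb E|L|\le\delta A$ satisfy*
$$\limsup\frac1p\sum_a\mathbb P[J_a\in L]\le\sqrt\delta+(1+3K\delta^{1/4})\Big(\frac1\alpha+\frac1K\Big).$$

*Proof.* Purify each input as $A^{-1/2}\sum_j\psi_j\otimes e_j$. The reference systems $R_1,\dots,R_p$ are independent, each in the state $G/A$. Measuring $R_a$ in the standard basis gives $J_a$.

Let $\omega_L$ be the state of $R_a$ conditioned on $L$, averaged over $a$. Then $\mathbb E\omega_L=G/A$, and the quantity to be bounded is $\mathbb E\operatorname{tr}\omega_L\Pi_L$. For a function $Y$ of $L$, put $\omega_Y=\mathbb E[\omega_L|Y]$. Convexity and the independence of the references give
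$$p\,\mathbb E\,D(\omega_Y\|G/A)\le\sum_aI(Y;R_a)\le I(Y;R_1\cdots R_p)\le H(Y).\tag{6}$$

Apply Lemma 3 to $X=\min(G,K)$, defined by functional calculus. Since $H(C)=o(A)$, inequality (6) and Pinsker's inequality give
$$\mathbb E\operatorname{tr}\omega_L\Pi_C=\mathbb E\operatorname{tr}\omega_C\Pi_C\le\mathbb E|C|/A+o(1)\le\sqrt\delta+o(1).\tag{7}$$

Put $\Pi=\Pi_{L\setminus C}$ and $\lambda=1+3K\delta^{1/4}$. Let $P$ project onto the range of $G$. This range supports $\omega_L$, and $X$ is invertible on it. On this range,
$$P\Pi P-\lambda X^{-1}=X^{-1/2}\big(X^{1/2}\Pi X^{1/2}-\lambda\big)X^{-1/2}.$$
Let $N=N(L)$ project onto the positive eigenspace of the left side. The left side is at most $I$, so $P\Pi P\le\lambda X^{-1}+N$. By Sylvester's law of inertia, the rank of $N$ is the number of eigenvalues of $\Pi X\Pi$ above $\lambda$. Its mean is $o(A)$.

Since $G$ has rank at most $d$ and trace $A$,
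$$\mathbb E\operatorname{tr}\omega_LX^{-1}=\frac1A\operatorname{tr}GX^{-1}\le\frac dA+\frac1K.\tag{8}$$

Finally put $x=\mathbb E\operatorname{tr}\omega_LN$ and $y=\mathbb E\operatorname{tr}NG/A$. By (R2) and Markov's inequality, $y\to0$. Data processing and (6) with $Y=L$ give
$$x\log(1/y)-\log2\le\mathbb E\,D(\omega_L\|G/A)\le(\log2)/\theta,$$
so $x\to0$. Together with (7), (8) and $\Pi_L\le\Pi_C+\Pi$, this proves the bound along every ultrafilter, and hence for the limit superior. ∎

Lemmas 2 and 4 show that, for all $\delta\in(0,1)$ and $K\ge1$,
$$\frac12\le\sqrt\delta+(1+3K\delta^{1/4})\Big(\frac1\alpha+\frac1K\Big).$$
Letting $\delta\to0$ and then $K\to\infty$ gives $\alpha\le2$. This completes the proof of Theorem 1. ∎

## IV. Conclusion

The number of users that can be identified per signal dimension is 1 for classical signals and 2 for unentangled quantum signals. Entangled signals reach $e$ even for exact recovery [6]. For a given family of states, the Bhattacharyya sum of [3] governs the regime of small error. For pure states with small overlaps, the spectrum of the Bhattacharyya matrix gives the whole transition.

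Our proof gives no explicit lower bound on $P_u$ for $\alpha>2$, and the two bounds in Theorem 1(b) do not coincide for $1<\alpha<2$. We also do not know whether the decoder can be implemented efficiently.

## Appendix: Proof of Lemma 3

The statement is in the spirit of the container method [18]. The proof uses freeness in an ultraproduct, which Popa [19] used for paving problems. We use standard facts on tracial von Neumann algebras and on freeness with amalgamation [20].

**Step 1: the algebras.** Let $\mathcal M$ be the tracial ultraproduct of the algebras of $A\times A$ matrix-valued functions of $L$. Its elements are sequences bounded in operator norm, modulo those with $\|Y\|_2=0$, where
$$\varphi(Y)=\lim A^{-1}\mathbb E\operatorname{tr}Y,\qquad\|Y\|_2^2=\varphi(Y^*Y).$$
Let $\mathcal D$ be the subalgebra of diagonal matrices.

Call an element *simple* if it has a representative taking $e^{o(A)}$ values. The simple elements form a $*$-algebra $\mathcal S$, which is closed in $\mathcal M$ under $\|\cdot\|_2$-limits. Indeed, if simple elements $Y_k$ tend to $Y$, then $\mathbb E[Y|Y_k]$ is a simple representative of $Y$ when $k\to\infty$ slowly enough with $A$. So $\mathcal S$ is a von Neumann subalgebra.

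Let $\mathcal L$ be the von Neumann algebra generated by $\mathcal D$ and the simple permutation matrices. Finite sums of products $xu$, with $x\in\mathcal D$ and $u$ a simple permutation matrix, form a dense $*$-subalgebra of $\mathcal L$. Put $\mathcal B=\mathcal S\cap\mathcal L$.

Write $E_{\mathcal S},E_{\mathcal L},E_{\mathcal B},E_{\mathcal D}$ for the trace-preserving conditional expectations. Taking the diagonal preserves simplicity. So the orthogonal projections $E_{\mathcal D}$ and $E_{\mathcal S}$ commute, and $E_{\mathcal S}\mathcal D\subset\mathcal D$.

**Step 2: flat elements.** Call $F\in\mathcal M$ *flat* if $\mathbb E\sum_{ij}|F_{ij}|^4=o(A)$. This does not depend on the representative, since $\sum|Y_{ij}|^4\le\|Y\|^2\operatorname{tr}Y^*Y$. By Hölder's inequality a flat element is orthogonal to every $xu$, and hence to $\mathcal L$.

Let $Y$ be simple, and let $Y^{>t}$ keep only its entries of modulus greater than $t$. There are at most $\|Y\|^2/t^2$ of these in each row and column. By König's edge-coloring theorem, $Y^{>t}$ is a sum of boundedly many simple terms $xu$, so $Y^{>t}\in\mathcal B$.

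As $t\downarrow0$, the elements $Y^{>t}$ have orthogonal increments and so converge in $\|\cdot\|_2$. Since $|\varphi((Y-Y^{>t})xu)|\le t\|x\|$, the limit is $E_{\mathcal L}Y$. Thus $E_{\mathcal L}\mathcal S\subset\mathcal B$, and $E_{\mathcal L}E_{\mathcal S}=E_{\mathcal S}E_{\mathcal L}=E_{\mathcal B}$.

If $Y$ is simple and orthogonal to $\mathcal L$, then $\|Y^{>t}\|_2^2=\varphi(Y^*Y^{>t})=0$ for all $t$, so $Y$ is flat. We conclude that every simple element has the form
$$Y=b+F,\qquad b=E_{\mathcal L}Y\in\mathcal B,\quad F\text{ simple and flat}.\tag{9}$$

**Step 3: alternating products are flat.** We claim the following. If $F_0,\dots,F_k$ are simple and flat, and $x_1,\dots,x_k\in\mathcal D$ satisfy $E_{\mathcal S}x_i=0$, then
$$W=F_0x_1F_1\cdots x_kF_k$$
is flat. We use induction on $k$. The case $k=0$ is trivial, and we may assume $\|x_i\|\le1$.

*First, $W$ is orthogonal to $\mathcal S$.* For simple $Y$, write $F_kYF_0=b+F$ as in (9). If $k=1$, then $\varphi(YW)=\varphi(x_1(b+F))=0$. If $k\ge2$, then
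$$\varphi(YW)=\varphi\big(x_kbx_1\cdot F_1x_2\cdots F_{k-1}\big)+\varphi\big(x_1\cdot F_1x_2\cdots F_{k-1}x_kF\big).$$
In each term the first factor lies in $\mathcal L$, and the second is flat by induction. Both terms vanish.

*Second, $W$ differs from a simple element by a flat one.* Fix a small $s>0$. Given $L$, round the entries of the $x_i$ independently and without bias to values in $\{0,\pm2/s,\pm2\mathrm i/s\}$. This can be done so that each rounded entry is nonzero with probability at most $s$. Call the results $x_i'$, and let $W'$ be the corresponding product. Then
$$W'-W=\sum_iU_i(x_i'-x_i)V_i,\qquad U_i=F_0x_1\cdots F_{i-1},\quad V_i=F_ix_{i+1}'\cdots F_k.$$
Here $U_i$ is flat by induction. The matrix $V_i$ has norm $O_s(1)$ and is independent of $x_i'$ given $L$.

Drop the index $i$, and average over $x'$ alone. The fourth moment bound for sums of independent bounded centered variables, followed by Cauchy–Schwarz, gives
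$$\mathbb E\sum_{a,b}\big|(U(x'-x)V)_{ab}\big|^4\le O_s(1)\sum_{a,b}\Big(\sum_j|U_{aj}|^2|V_{jb}|^2\Big)^2\le O_s(1)\,\|V\|^4\sum_{a,j}|U_{aj}|^4.$$
Hence $\mathbb E\sum_{a,b}|(W'-W)_{ab}|^4=o(A)$.

For each value of $L$, Markov's inequality provides a rounding with at most $3skA$ nonzero entries whose error is at most three times its conditional mean. Fix such roundings. Then $W'$ is a function of $L$ taking at most $e^{(\epsilon(s)+o(1))A}$ values, where $\epsilon(s)\to0$ as $s\to0$.

Now let $s\to0$ slowly enough with $A$ that the error remains $o(A)$. The element $W_0=\mathbb E[W|W']$ is bounded and simple, and $W-W_0$ is flat by Jensen's inequality.

By the first part, $\|W_0\|_2^2=\varphi(W_0^*W)=0$. So $W$ is flat, which proves the claim.

**Step 4: freeness.** Call an element *centered* if $E_{\mathcal B}$ annihilates it. By (9), centered elements of $\mathcal S$ are flat.

By Kaplansky's density theorem, a centered element of $\mathcal L$ is a $\|\cdot\|_2$-limit of a bounded sequence of finite sums $\sum xu$. Subtracting their images under $E_{\mathcal S}$, we may assume $E_{\mathcal S}x=0$ in every term. Each $u$ can be absorbed into an adjacent simple flat factor.

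Step 3 now shows that an alternating product of centered elements that begins and ends in $\mathcal S$ is orthogonal to $\mathcal L$. By cyclicity of the trace, $E_{\mathcal B}$ annihilates every alternating product of centered elements. That is, $\mathcal S$ and $\mathcal L$ are free over $\mathcal B$.

Consequently, the $L^2$ space of the algebra they generate is an orthogonal sum $\mathcal K\oplus\mathcal K'$. Here $\mathcal K$ is spanned by the alternating centered products that begin in $\mathcal L$, and $\mathcal K'$ is spanned by $\mathcal B$ and those that begin in $\mathcal S$. The algebra acts faithfully on this space by left multiplication.

**Step 5: the set $C$.** The spectral projection of $E_{\mathcal S}\Pi_L$ for the interval $(\sqrt\delta,1]$ lies in $\mathcal S\cap\mathcal D$. Rounding a simple diagonal representative shows that it equals $\Pi_C$ for a set $C(L)$ with $e^{o(A)}$ values. Markov's inequality gives $\varphi(\Pi_C)\le\sqrt\delta$, which is assertion 1. The projection $\Pi=\Pi_L(1-\Pi_C)$ satisfies
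$$E_{\mathcal B}\Pi=(1-\Pi_C)E_{\mathcal S}\Pi_L\le\sqrt\delta.$$

The deterministic matrix $X$ is simple, so we may write $X=b+F$ as in (9), with $b\ge0$. Let $y$ be a finite sum of terms $xu$. Then $yy^*$ has boundedly many nonzero entries in each row, all bounded. Using $X\le G$ and (R1),
$$\varphi(y^*by)=\varphi(y^*Xy)\le\lim A^{-1}\mathbb E\operatorname{tr}(Gyy^*)=\varphi(y^*y).$$
Hence $b\le1$, and so $\|F\|\le K$.

Let $P'$ be the projection onto $\mathcal K'$. Since $\Pi-E_{\mathcal B}\Pi$ maps $\mathcal K'$ into $\mathcal K$, every $\xi\in\mathcal K'$ satisfies
$$\|\Pi\xi\|_2^2=\langle\xi,(E_{\mathcal B}\Pi)\xi\rangle\le\sqrt\delta\,\|\xi\|_2^2.$$
Thus $\|\Pi P'\|\le\delta^{1/4}$. Since $F$ maps $\mathcal K$ into $\mathcal K'$, we have $F=P'F+(1-P')FP'$. Therefore $\|\Pi F\Pi\|\le2K\delta^{1/4}$, and
$$\|\Pi X\Pi\|\le1+2K\delta^{1/4}\quad\text{in }\mathcal M.$$
Apply a continuous function that vanishes up to $1+2K\delta^{1/4}$ and equals 1 from $1+3K\delta^{1/4}$ on, and take the trace. This gives assertion 2. ∎

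## References

[1] R. Ahlswede and E. Haroutunian, "On logarithmically asymptotically optimal testing of hypotheses and identification," *Lecture Notes in Computer Science*, vol. 4123, 2006.

[2] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," arXiv:1412.2543.

[3] S. Shahi, D. Tuninetti and N. Devroye, "On identifying a massive number of distributions," arXiv:1801.04593.

[4] A. Tandon, V. Y. F. Tan and L. R. Varshney, "Error exponent bounds for the bee-identification problem," arXiv:1905.07868.

[5] J. Ding, Y. Wu, J. Xu and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," arXiv:2103.09383.

[6] J. von Korff and J. Kempe, "Quantum color-coding is better," arXiv:quant-ph/0405086.

[7] A. Hayashi, T. Hashimoto and M. Horibe, "Extended quantum color coding," arXiv:quant-ph/0409173.

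[8] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," *Proc. FOCS*, 1999.

[9] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.

[10] "Unambiguous discrimination of quantum sequences with non-repeating elements," arXiv:2612.40653.

[11] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, "On quantum Rényi entropies: A new generalization and some properties," *J. Math. Phys.*, vol. 54, 2013.

[12] Y. C. Eldar, A. Megretski and G. C. Verghese, "Optimal detection of symmetric mixed quantum states," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[13] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[14] K. L. Chung and P. Erdős, "On the application of the Borel–Cantelli lemma," *Trans. Amer. Math. Soc.*, vol. 72, 1952.

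[15] M. Aizenman, J. L. Lebowitz and D. Ruelle, "Some rigorous results on the Sherrington–Kirkpatrick spin glass model," *Commun. Math. Phys.*, vol. 112, 1987.

[16] A. Hora, "Central limit theorem for the adjacency operators on the infinite symmetric group," *Commun. Math. Phys.*, vol. 195, 1998.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[18] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[19] S. Popa, "Independence properties in subalgebras of ultraproduct II₁ factors," *J. Funct. Anal.*, vol. 266, 2014.

[20] D. V. Voiculescu, K. J. Dykema and A. Nica, *Free Random Variables*, American Mathematical Society, 1992.
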